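# A Branch and Bound Algorithm for the Global Optimization of Radial Basis Functions of Bounded Native Norm in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a deterministic algorithm that globally minimises a radial basis function approximation over the unit ball of $\mathbb R^n$. The coefficients may have either sign. The basis function is any fixed member of a class containing the Gaussian, the multiquadric and its inverse, and the linear, thin plate and cubic splines. If the native seminorm and the maximum modulus on the ball sum to at most one, accuracy $\varepsilon$ costs $\exp(\tilde O(1/\varepsilon))$ times a fixed polynomial in the input size. For a box inside the ball the factor is $\exp(\tilde O(1/\varepsilon^2))$, and the exponent 2 is optimal under the exponential time hypothesis. Optimality of the exponent 1 for balls follows only from a conjecture on spiked tensors. The main tool is a splitting rule that halves the effective degree of the objective and whose number of pieces is independent of $n$.

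## 1 Introduction

This paper concerns the global optimization problem

$$\min_{x\in\mathcal D} f(x),\qquad f(x)=a_0+a^Tx+\sum_{j=1}^N\lambda_j\varphi(\|x-x_j\|),\tag{1.1}$$

where $\mathcal D\subset\mathbb R^n$ is a ball or a box and $f$ is a radial basis function (RBF) approximation. It is a basic subproblem of surrogate based optimization. Fowkes, Gould, and Farmer (2011) solve it for the cubic spline by covering $\mathcal D$ with overlapping balls. They minimise a nonconvex quadratic model with a cubic correction on each ball, and control the correction by the Frobenius norm of a tensor. Each ball is split into $3^n$ others, which confines the method to small $n$. Two questions follow. Can the exponential dependence on $n$ be removed? And are balls intrinsically easier than boxes?

We answer both for basis functions that are scale mixtures of Gaussians of order at most two, as defined in §5.1. Suppose that the native seminorm of $f$ and its maximum modulus on the unit ball sum to at most one. Up to a fixed polynomial in the input size, accuracy $\varepsilon$ then has the following cost.

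| Domain | Upper bound | A smaller power of $1/\varepsilon$ in the exponent would refute |
|---|---|---|
| Unit ball | $\exp(\tilde O(\varepsilon^{-1}))$, Theorem 5.2 | a conjecture on spiked tensors, Theorem 6.3 |
| Box in the unit ball | $\exp(\tilde O(\varepsilon^{-2}))$, Theorem 5.3 | the exponential time hypothesis (ETH), Theorem 6.2 |

Thus balls are strictly easier under ETH. Neither exponent depends on the smoothness of $\varphi$.

Later branch and bound methods improve the bounds (Cartis, Fowkes, and Gould, 2015; Tang, Kudva, Tsay, and Paulson, 2026) but still subdivide an $n$-dimensional region. Beugnot, Mairal, and Rudi (2023) compute a posteriori certificates for kernel expansions and observe that their quality is governed by the norm. For kernel density estimates, whose coefficients have one sign, random projection gives running times with $\varepsilon^{-2}$ in the exponent (Lee et al., 2019; Luo, Musco, and Widdershoven, 2023).

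The closest guarantees for signed objectives concern polynomials of fixed degree and bounded Frobenius norm. These essentially depend on $O(\varepsilon^{-2})$ directions, which can be searched exhaustively (Frieze and Kannan, 1999; Fernandez de la Vega et al., 2005; Schrijver, 2012; Shi and Wu, 2012). Our box algorithm uses this idea. For balls we must avoid that search. We must also handle degrees that grow as a power of $1/\varepsilon$, because splines have finite smoothness. Theorem 3.4 does both: its exponent is nearly linear in $1/\varepsilon$ and only polylogarithmic in the degree.

We describe the algorithm for polynomials on a sphere in §2 and analyse it in §3. Its lower bound is constructed in §4. We apply it to (1.1) in §5, give hard examples in §6 and conclude in §7.

### 1.1 Notation

Let $\|\cdot\|$ denote the $\ell_2$-norm of a vector and the Frobenius norm of a matrix or tensor. Let $\mathcal S$ be the unit sphere of the space at hand. For a symmetric tensor $T$ of order $L$, we write $T[v_1,\dots,v_j]$ for its contraction with the listed arguments, and $v^j$ for $j$ copies of $v$. Then $\|T[v]\|\le\|T\|\|v\|$, and telescoping gives

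$$|T[x^L]-T[z^L]|\le L\,\|T[x-z]\|\max(\|x\|,\|z\|)^{L-1}.\tag{1.2}$$

For a polynomial $p(x)=\sum_{L=0}^dT_L[x^L]$ define

$$\|p\|_*:=\sum_L\|T_L\|.$$

If $\|p\|_*\le1$, then $|p|\le1$ and $p$ is $d$-Lipschitz on the unit ball. We say $p$ is in *ridge form* if it is given as $\sum_jP_j(y_j^Tx)$ with univariate polynomials $P_j$. Each $T_L$ is then a combination of the $y_j^{\otimes L}$, so its contractions and their inner products are computable in polynomial time.

Inputs are rational, and $\mathrm{poly}$ denotes a fixed polynomial in their bit length. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$. For readability we use exact eigenvectors, square roots and cosines. These enter only through inequalities with slack or Lipschitz estimates, so rational approximations of polynomial length serve equally well.

## 2 Description of the Algorithm

We first minimise over $\mathcal S$ a polynomial $p$ in ridge form, of degree at most $d$, with $\|p\|_*\le1$. Fix $\eta\in(0,1/2)$, let $\ell=\lceil26\log(1/\eta)\rceil$, and split $p=p_{\le\ell}+p_{>\ell}$ by degree.

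The high degree part exceeds $\eta$ in modulus only on a few spherical caps, which we can locate. We bound $p_{\le\ell}$ away from the caps and branch on the caps. Each cap is a union of spheres of at most half the radius, on which $p$ has effectively half the degree.

**Algorithm 2.1. Branch and Bound Algorithm on the Unit Sphere of $\mathbb R^k$**

0. If $k=1$, return the better of the two points of $\mathcal S$.
1. *Locate caps.* Apply the rule of §2.2 to every nonzero $T_L$ with $L>\ell$. Let $\mathcal C$ consist of the vectors found and their negatives.
2. *Bound.* Apply Theorem 2.2 to $p_{\le\ell}$ and $\mathcal C$. Keep the point it returns, if any, as a candidate.
3. *Branch.* For each $c\in\mathcal C$ and each multiple $\theta\in[0,\pi/6]$ of $\eta/d$:
   - (a) Form the polynomial $u\mapsto p(c\cos\theta+u\sin\theta)$ on $c^\perp$ and delete its terms of degree above $d/2$.
   - (b) Run the algorithm on it with degree bound $\lfloor d/2\rfloor$, obtaining $u$.
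   - (c) Keep $c\cos\theta+u\sin\theta$ as a candidate.
4. Return the candidate at which $p$ is smallest.

Step 3(a) preserves ridge form. Before the first call we reduce the dimension using Lemma 3.1.

### 2.1 Bounding Rule

Step 2 uses the following result, proved in §4.

**Theorem 2.2.** *Let $\ell\ge4$ and let $p$ be a polynomial of degree at most $\ell$ on $\mathbb R^k$ with $\|p\|_*\le1$. Let $\mathcal C$ be a set of $K$ unit vectors. In time*

$$\mathrm{poly}\cdot\exp\Big(\eta^{-1}\big(\ell\log(k(K+1)/\eta)\big)^{O(1)}\Big)$$

*one can compute*

*(B1) a number $\alpha$ such that $\alpha\le p(x)$ whenever $x\in\mathcal S$ and $|c^Tx|\le0.87$ for all $c\in\mathcal C$;*

*(B2) if $\alpha\le1$, a point $u\in\mathcal S$ with $p(u)\le\alpha+\eta$ and $|c^Tu|<0.95$ for all $c\in\mathcal C$.*

### 2.2 Splitting Rule

Given a symmetric tensor $T\neq0$ of order greater than $\ell$, build a tree of depth $\ell$ with root $T$. At a nonzero node $S$ of depth less than $\ell$, diagonalise the quadratic form $v\mapsto\|S[v]\|^2/\|S\|^2$, which has trace one. Increasing its eigenvalues slightly gives an orthonormal basis $e_i$ and numbers $\gamma_i>0$ with

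$$\|S[v]\|^2\le\|S\|^2\sum_i\gamma_i(e_i^Tv)^2,\qquad\sum_i\gamma_i\le1.01.\tag{2.1}$$

Output $e_1,\dots,e_k$. The children of $S$ are the tensors $S[v]$ with

$$v=\frac{\cos\theta}{\sqrt{\gamma_i}}\,e_i+\frac{\sin\theta}{\sqrt{\gamma_j}}\,e_j,\qquad i\ne j,\quad\theta\in\Big\{0,\frac\pi{16},\dots,\frac{15\pi}{16}\Big\}.\tag{2.2}$$

At most $k(16k^2)^\ell$ vectors are output. Isolating a direction by repeated contraction is familiar from tensor decomposition (cf. Barak, Kelner, and Steurer, 2015).

## 3 Proof of Convergence

Three Lemmata precede the convergence theorem. The first is the usual spectral reduction of dimension.

**Lemma 3.1.** *One can compute in polynomial time a subspace of dimension $k\le(d/\eta)^2+1$ on whose unit sphere the minimum of $p$ is at most $\min_{\mathcal S}p+2\eta$.*

**Proof:** The quadratic form $\Gamma(z)=\sum\|T_L[z]\|^2/\|T_L\|$, summed over the nonzero $T_L$ with $L\ge1$, has trace at most one. Let $P$ project onto its eigenvectors with eigenvalues above $(\eta/d)^2$. There are at most $(d/\eta)^2$ of these. For $x\in\mathcal S$, (1.2) and the Cauchy-Schwarz inequality give

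$$|p(x)-p(Px)|\le d\,\Gamma(x-Px)^{1/2}\le\eta.$$

If $P\ne I$, adjoin one further direction to the range of $P$. For every $x\in\mathcal S$ the resulting subspace contains a unit vector with the same projection as $x$. □

Restriction to a subspace does not increase $\|p\|_*$. The second Lemma shows that the splitting rule finds all the caps.

**Lemma 3.2.** *Let $T\ne0$ have order $L>\ell$. If $u\in\mathcal S$ and $|T[u^L]|\ge\eta\|T\|$, then the rule of §2.2 outputs some $c$ with $|c^Tu|\ge0.95$.*

**Proof:** Suppose not. For a nonzero node $S$ of order $j$, let $\vartheta(S)=|S[u^j]|/\|S\|\le1$. We show that an internal node with $\vartheta(S)>0$ has a child with $\vartheta\ge1.04\,\vartheta(S)$. This is a contradiction, as $1.04^\ell\eta>1$.

Scale so that $\|S\|=1$ and put $w=S[u^{j-1}]$. Use coordinates in the basis of (2.1), ordered so that $b_i=w_i^2/\gamma_i$ is nonincreasing. Since $|u_1|<0.95$, the Cauchy-Schwarz inequality gives

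$$\vartheta(S)^2=(w^Tu)^2\le1.01\sum_ib_iu_i^2\le1.01\big(b_1u_1^2+b_2(1-u_1^2)\big)\le1.01\cdot0.95^2(b_1+b_2).$$

Every $v$ in (2.2) has $\|S[v]\|\le1$. One of those built from $e_1,e_2$ satisfies

$$|S[v,u^{j-1}]|=|v^Tw|\ge\cos(\pi/32)\sqrt{b_1+b_2}\ge1.04\,\vartheta(S).\qquad\square$$

The third Lemma shows that branching halves the degree without increasing the norm.

**Lemma 3.3.** *Before truncation, the polynomial in step 3(a) has norm at most $\|p\|_*$. The deleted terms have norm at most $e^{-d/16}\|p\|_*$.*

**Proof:** Let $T_{L,j}$ be the restriction of $T_L[c^{L-j}]$ to $c^\perp$. In an orthonormal basis containing $c$ we see that $\|T_L\|^2=\sum_j\binom Lj\|T_{L,j}\|^2$. The contribution of $T_L$ to degree $j$ is $\binom Lj\cos^{L-j}\theta\,\sin^j\theta\;T_{L,j}$. By the Cauchy-Schwarz inequality, its contributions to a set $J$ of degrees have total norm at most

$$\Pr(X\in J)^{1/2}\|T_L\|,\qquad X\sim\mathrm{Binomial}(L,\sin^2\theta).$$

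As $L\le d$ and $\sin^2\theta\le1/4$, Hoeffding's inequality gives $\Pr(X>d/2)\le e^{-d/8}$. Summing over $L$ proves both claims. □

**Theorem 3.4.** *Let $d\ge2$, $0<\varepsilon<1/2$, and let $p$ be a polynomial on $\mathbb R^n$ in ridge form, of degree at most $d$, with $\|p\|_*\le1$. A point $u\in\mathcal S$ with $p(u)\le\min_{\mathcal S}p+\varepsilon$ can be computed deterministically in time*

$$\mathrm{poly}\cdot\exp\big(\varepsilon^{-1}\log^{O(1)}(d/\varepsilon)\big).$$

**Proof:** Take $\eta=\varepsilon/(5+3\log_2d)$, apply Lemma 3.1 and run Algorithm 2.1. All polynomials that arise have norm at most one by Lemma 3.3. Consider one call, with polynomial $p$ and global minimiser $x^*$.

Suppose first that $|c^Tx^*|\le0.87$ for all $c\in\mathcal C$. Then $\alpha\le p_{\le\ell}(x^*)\le1$, so step 2 returns a point $u$. By Lemma 3.2, $|p_{>\ell}|\le\eta$ at both $u$ and $x^*$. Hence $p(u)\le p(x^*)+3\eta$.

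Otherwise $d>\ell$, and $x^*$ makes an angle below $\pi/6$ with some $c\in\mathcal C$. Rounding this angle down to a multiple of $\eta/d$ changes $p$ by at most $\eta$. The truncation changes values by at most $e^{-d/16}\le\eta$. The error of this call therefore exceeds that of one of its children by at most $3\eta$.

The recursion has depth at most $\log_2d$, so the total error is at most $2\eta+3\eta(1+\log_2d)=\varepsilon$.

Each call has $K\le2dk(16k^2)^\ell$ and at most $K(1+d/\eta)$ children. Since $k\le(d/\eta)^2+1$, there are $\exp(\log^{O(1)}(d/\varepsilon))$ calls. Theorem 2.2 bounds the cost of each. □

## 4 Computing the Lower Bound

We now prove Theorem 2.2 using a moment relaxation (Lasserre, 2001). We round it by conditioning, following Barak, Raghavendra, and Steurer (2011) and Barak, Kothari, and Steurer (2017); see Jeronimo, Wu, and Xu (2026) for recent developments. Our conditioning is a discrete form of the localisation in Eldan (2020). Such arguments reduce the covariance to size $q^{-1/2}$ in $q$ steps. To obtain an error of order $1/q$ we keep the nonconvex quadratic model exactly and show that the Taylor remainder cancels on average.

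Let $q\ge2$ be an integer, chosen later, and let $r$ be the least even integer with $r\ge30\log((K+1)q)$. In this section $A\lesssim B$ means $A\le(\ell r)^CB$ for an absolute constant $C$. Define the penalty

$$\Pi(x)=\sum_{c\in\mathcal C}(c^Tx/0.9)^r.$$

Consider linear functionals $\mathcal L$ on polynomials of degree at most $4(q+\ell+r)$ that satisfy $\mathcal L1=1$, are nonnegative on squares, and vanish on multiples of $\|x\|^2-1$. Minimising $\mathcal L(p+4\Pi)$ is a semidefinite program with a bounded feasible set. Modulo $\|x\|^2-1$, the uniform measure on $\mathcal S$ is a rational, strictly feasible point. The ellipsoid method (Grötschel, Lovász, and Schrijver, 1988) therefore finds a feasible $\mathcal L$ within $1/q$ of optimal. Set

$$\alpha=\mathcal L(p+4\Pi)-5/q.$$

Evaluation at a point of $\mathcal S$ is feasible, and $\Pi\le K(0.87/0.9)^r\le1/q$ at the points in (B1). This proves (B1).

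### 4.1 Conditioning the relaxation

Write $A\preceq B$ if $B-A$ is a sum of squares modulo the sphere equations. Nonnegative univariate polynomials and binary forms are sums of squares. All the certificates below are within the degree allowed for $\mathcal L$.

Let $\Omega=-\Omega$ be a multiset in $\{\pm1\}^k$ whose coordinates are $2r$-wise independent and uniform. One of size $(2k)^{O(r)}$ is explicit (Alon, Babai, and Itai, 1986). Write $\operatorname{av}$ for the average over $g\in\Omega$. Comparing coefficients gives Khintchine's inequality in the form

$$\operatorname{av}(v^Tg)^{2j}\preceq(2j-1)!!\,\|v\|^{2j},\qquad j\le r.\tag{4.1}$$

Let $w(g,x)=\frac12(1+g^Tx)^2$. On the sphere,

$$\operatorname{av}w=1,\qquad\operatorname{av}(gw)=x,\qquad\operatorname{av}\big((v^Tg)^2w\big)\preceq2\|v\|^2.\tag{4.2}$$

The last relation holds jointly in $(x,v)$, because

$$\operatorname{av}(v^Tg)^2(g^Tx)^2=\|v\|^2\|x\|^2+2(v^Tx)^2-2\sum_iv_i^2x_i^2\preceq3\|v\|^2\|x\|^2.$$

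For a polynomial $F$ in $x$ whose coefficients depend on $g_1,\dots,g_{2q+1}\in\Omega$, define

$$\mathbb EF=\operatorname{av}_{g_1,\dots,g_{2q+1}}\mathcal L\Big(F\prod_iw(g_i,x)\Big).$$

The weights are squares, so $\mathbb E$ respects $\preceq$. On functions of the $g_i$ alone it is the expectation for a genuine, exchangeable probability law.

Conditioning on $g_1,\dots,g_t$ gives the functional $\mathcal L_tF=\mathcal L(FW_t)/\mathcal L(W_t)$, where $W_t=\prod_{i\le t}w(g_i,x)$. Outcomes with $\mathcal L(W_t)=0$ contribute nothing, by the Cauchy-Schwarz inequality. Put

$$m_t=\mathcal L_tx,\qquad V_t=\mathcal L_t\big((x-m_t)(x-m_t)^T\big).$$

Then $m_t$ is a martingale, $V_t$ is positive semidefinite, and $\|m_t\|^2+\operatorname{tr}V_t=1$.

Let $\bar g$ be the mean of $g_{t-\tau+1},\dots,g_t$, where $1\le\tau\le t$, and let $v$ depend only on $g_1,\dots,g_{t-\tau}$. By (4.2), the cross terms in $(v^T(\bar g-x))^2$ average to zero. Hence

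$$\mathbb E\big(v^TV_tv+(v^T(\bar g-m_t))^2\big)=\mathbb E(v^T(\bar g-x))^2\le\frac2\tau\,\mathbb E\|v\|^2.\tag{4.3}$$

**Lemma 4.1.** *There is $t\in[q,2q)$ for which each of*

$$\mathbb E\|m_{t+1}-m_t\|^2,\qquad\mathbb E\|V_t\|^2,\qquad\mathbb E\|V_{t+1}\|^2,\qquad\mathbb E\,m_t^TV_tm_t$$

*is $\lesssim1/q$.*

**Proof:** The numbers $\Delta_i=\mathbb E\|m_{i+1}-m_i\|^2$ sum to at most one. Averaging over $t\in[q,2q)$ gives a $t$ with $\sum_i\Delta_i/(1+|t-i|)\lesssim1/q$. Thus $\Delta_t,\Delta_{t+1}\lesssim1/q$ and $\mathbb E\|m_t-m_{t-\tau}\|^2\lesssim\tau/q$.

By (4.2) and the Cauchy-Schwarz inequality,

$$\mathbb E\|V_i\|^2=\mathbb E\,g_{i+1}^TV_i(x-m_i)=\mathbb E\,g_{i+1}^TV_i(m_{i+1}-m_i)\le\big(2\Delta_i\,\mathbb E\|V_i\|^2\big)^{1/2}.$$

Hence $\mathbb E\|V_i\|^2\le2\Delta_i$.

For the last quantity, take $t/2<2^J\le t$ and write

$$m_t=(m_t-m_{t-1})+\sum_{j=0}^{J-1}(m_{t-2^j}-m_{t-2^{j+1}})+m_{t-2^J}.$$

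Each of these $J+2$ terms $v$ has $\mathbb E\,v^TV_tv\lesssim1/q$. For the first this follows from $\operatorname{tr}V_t\le1$, and for the others from (4.3) with $\tau=2^j$ or $2^J$. The triangle inequality completes the proof. □

Fix this $t$ and abbreviate $m=m_t$, $V=V_t$ and $y=x-m$. Define the quadratic model

$$M(z)=p(m)+z^T\nabla p(m)+\tfrac12z^T\nabla^2p(m)z.$$

For a tensor $T$ of order $L$, grouping terms by the first four occurrences of $z$ gives

$$T[(m+z)^L]=\sum_{j=0}^3\binom LjT[z^j,m^{L-j}]+R,\tag{4.4}$$

where $R$ is a sum of $\binom L4$ terms of the form $T[z^4,(m+z)^i,m^{L-4-i}]$.

**Lemma 4.2.** $|\mathcal Lp-\mathbb EM(y)|\lesssim1/q$.

**Proof:** We have $\mathcal Lp=\mathbb Ep(x)$. By (4.4) it suffices to bound each cubic term and each term of $R$, with $z=y$, $\|T\|=1$ and $L\le\ell$.

*Cubic terms.* Put $g=g_{t+1}$, $m_+=m_{t+1}$, $V_+=V_{t+1}$ and $\delta=m_+-m$. By (4.2) we may replace one factor $y$ by $g-m$. Conditioning on $g_1,\dots,g_{t+1}$ then gives

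$$\mathbb E\,T[y^3,m^{L-3}]=\mathbb E\,T[g-m,\;V_++\delta\delta^T,\;m^{L-3}].$$

The last integrand differs from $T[g-m_+,V_+,m_+^{L-3}]$ by at most $(1+\|T[g]\|)X$, where

$$X=\|\delta\|^2+\ell\|\delta\|\|V_+\|.$$

Here $X\lesssim1$, and $\mathbb EX\lesssim1/q$ by Lemma 4.1. The law of $g$ has density $\mathcal Lw$ on $\Omega$, and $\operatorname{av}(\mathcal Lw)^2\le\mathcal L\operatorname{av}w^2\le3$. So (4.1) and the Minkowski and Cauchy-Schwarz inequalities give $(\mathbb E\|T[g]\|^r)^{1/r}=O(\sqrt r)$. By Hölder's inequality the expected difference is $\lesssim q^{-1+1/r}\lesssim1/q$.

Now $m_+$ and $V_+$ are symmetric functions of $g_1,\dots,g_{t+1}$. By exchangeability we may replace $g$ by the mean $\bar g$ of these vectors. Thus

$$|\mathbb E\,T[g-m_+,V_+,m_+^{L-3}]|\le\big(\mathbb E\|T[\bar g-m_+]\|^2\big)^{1/2}\big(\mathbb E\|V_+\|^2\big)^{1/2}\lesssim1/q,$$

where we applied (4.3) at time $t+1$ to each fibre of $T$.

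*Terms of $R$.* Let $A=x^{\otimes i}\otimes m^{\otimes(L-4-i)}$. Mark an independent copy of all variables by hats. The product functional $\mathbb E\hat{\mathbb E}$ respects $\preceq$, since a tensor product of positive semidefinite forms is positive semidefinite. As $\langle A,\hat A\rangle\preceq1$,

$$|\mathbb E\,T[y^4,A]|^2\le\|\mathbb E(y^{\otimes4}\otimes A)\|^2=\mathbb E\hat{\mathbb E}\,(y^T\hat y)^4\langle A,\hat A\rangle\le\mathbb E\hat{\mathbb E}\,(y^T\hat y)^4.$$

Write $v=\hat y$, so that $\|v\|^2\preceq4$. Let $\bar g$ now be the mean of $g_1,\dots,g_t$, and put $a=v^T(x-\bar g)$ and $b=v^T(m-\bar g)$. We have $a-b=v^Ty$, $\mathbb E\,b^3(a-b)=0$, and

$$3a^4-12b^3(a-b)-(a-b)^4=3b^4+2(a-b)^2(a+2b)^2.$$

Consequently

$$\mathbb E\hat{\mathbb E}(v^Ty)^4\le3\,\mathbb E\hat{\mathbb E}a^4=3t^{-4}\,\mathcal L\hat{\mathbb E}\big(t\rho_4+3t(t-1)\rho_2^2\big),$$

where $\rho_j=\operatorname{av}\big(w\,(v^T(g-x))^j\big)$ and we used $\rho_1=0$. By (4.2), $0\preceq\rho_2\preceq8$, so $\rho_2^2\preceq64$. Also

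$$w\,(v^T(g-x))^4\preceq8\big(1+(g^Tx)^2\big)\big((v^Tg)^4+16\big).$$

Together with $2(g^Tx)^2(v^Tg)^4\preceq(g^Tx)^4+(v^Tg)^8$ and (4.1), this gives $\rho_4\preceq O(1)$. Hence $|\mathbb E\,T[y^4,A]|=O(1/q)$. □

### 4.2 Finding a point on the sphere

Let $V=\sum_i\sigma_ie_ie_i^T$ be a spectral decomposition. Draw $\omega$ uniformly from $\Omega$, independently of the $g_i$, and set

$$\xi=\sum_i\omega_i\sqrt{\sigma_i}\,e_i,\qquad\beta=m^T\xi.$$

Given the $g_i$, the vector $\xi$ is symmetric with covariance $V$, and $\|m+\xi\|^2=1+2\beta$. Let $G$ be the event that $|\beta|\le1/(100\ell)$ and $|c^T\xi|\le1/100$ for all $c\in\mathcal C$. This event is invariant under $\xi\mapsto-\xi$. On $G$ define $u=(m+\xi)/\sqrt{1+2\beta}\in\mathcal S$.

**Lemma 4.3.** $\Pr(G^c)\lesssim1/q$ *and* $|\mathbb E(1_G\,p(u))-\mathcal Lp|\lesssim1/q$.

**Proof:** Lemma 4.1 gives $\mathbb E\beta^2\lesssim1/q$ and $\Pr(\|V\|>10^{-5}/r)\lesssim1/q$. When $\|V\|\le10^{-5}/r$, (4.1) bounds the conditional probability of $|c^T\xi|>1/100$ by $10^{-r/2}\le1/((K+1)q)$. This proves the first claim.

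The vectors $\xi$ and $y$ have the same first two conditional moments, so $\mathbb EM(\xi)=\mathbb EM(y)$. As $|M(\xi)|\lesssim1$, Lemma 4.2 gives

$$|\mathbb E(1_GM(\xi))-\mathcal Lp|\lesssim1/q.$$

Next apply (4.4) with $z=\xi$. On $G$ the cubic terms cancel by symmetry, and $\|m+\xi\|^i\le2$ for $i\le\ell$. Let $\xi'$ be a conditionally independent copy of $\xi$. As in Lemma 4.2, each term of $1_GR$ has conditional mean of modulus at most

$$2\|T\|\big(\operatorname{av}_{\omega,\omega'}(\xi^T\xi')^4\big)^{1/2}\le2\sqrt3\,\|T\|\|V\|^2.$$

Here we used $\xi^T\xi'=\sum_i\sigma_i\omega_i\omega_i'$. Thus $|\mathbb E\,1_G(p(m+\xi)-M(\xi))|\lesssim1/q$.

It remains to normalise. On $G$,

$$T_L[u^L]=\big(1-L\beta+O(\ell^2\beta^2)\big)\,T_L[(m+\xi)^L].$$

The $\beta^2$ term contributes $\lesssim\|T_L\|/q$. By symmetry $\mathbb E(1_G\beta\,T_L[m^L])=0$. So (1.2) and (4.3) give

$$|\mathbb E(1_G\beta\,T_L[(m+\xi)^L])|\le2\ell\,(\mathbb E\beta^2)^{1/2}(\mathbb E\|T_L[\xi]\|^2)^{1/2}\lesssim\|T_L\|/q.$$

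Summing over $L$ completes the proof. □

**Proof of Theorem 2.2:** Call an outcome *good* if $G$ holds and $\Pi(m)<1$. For such an outcome $|c^Tu|\le0.91/\sqrt{0.98}<0.95$ for all $c\in\mathcal C$. Let $Y=p(u)$ for good outcomes and $Y=3$ otherwise. Since $|p|\le1$,

$$Y\le1_G\,p(u)+3\cdot1_{G^c}+4\Pi(m).$$

The tangent inequality for the convex polynomial $s^r$ gives $\Pi(m)\le\mathcal L_t\Pi$. By Lemma 4.3, therefore, $\mathbb EY-\alpha\lesssim1/q$.

Choose $q=\eta^{-1}(\ell\log((K+1)/\eta))^{O(1)}$ so that $\mathbb EY\le\alpha+\eta/2$. If $\alpha\le1$, some outcome has $Y\le\alpha+\eta/2<3$ and so is good. We find one by enumerating all $t<2q$, $g_1,\dots,g_t$ and $\omega$. This proves (B2). The enumeration and the semidefinite program take time $\mathrm{poly}\cdot(2k)^{O(qr+\ell)}$. □

## 5 Application to Radial Basis Functions

### 5.1 Admissible basis functions

Write $\varphi(r)=\psi(r^2)$. Following Micchelli (1986), we consider functions with an absolutely convergent representation

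$$\psi(\sigma)=\pi(\sigma)+\int_0^\infty\big(e^{-t\sigma}-\pi_t(\sigma)\big)\,d\mu(t),\qquad\sigma\ge0.\tag{5.1}$$

Here $\mu\ne0$ is a positive measure on $(0,\infty)$ and $\kappa\in\{0,1,2\}$ is the *order*. The polynomial $\pi$ has degree less than $\kappa$, and $\pi_t$ is the Taylor polynomial of $e^{-t\sigma}$ at $\sigma=1$ of degree less than $\kappa$. We call $\varphi$ *admissible* if

$$\int\min(t^2,t^\nu)\,d\mu(t)<\infty\quad\text{for some }\nu\in(0,1],\tag{5.2}$$

and $\psi^{(L)}(\sigma)$ is computable for $\sigma>0$ in time polynomial in $L$, the length of $\sigma$ and the number of digits required. Up to sign, and with rational parameters, the following are admissible.

| $\varphi(r)$ | $\kappa$ | $d\mu$, up to a constant |
|---|---|---|
| $\exp(-\gamma^2r^2)$, $\gamma>0$ | $0$ | point mass at $\gamma^2$ |
| $(r^2+\gamma^2)^\beta$, $\gamma>0$, $\beta<2$, $\beta\ne0,1$ | $\max(0,\lceil\beta\rceil)$ | $t^{-\beta-1}e^{-\gamma^2t}dt$ |
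| $r$ | $1$ | $t^{-3/2}dt$ |
| $r^2\log r$ | $2$ | $t^{-2}dt$ |
| $r^3$ | $2$ | $t^{-5/2}dt$ |

Throughout, the coefficients in (1.1) satisfy the usual interpolation side conditions: $\sum_j\lambda_jQ(x_j)=0$ for all polynomials $Q$ of degree less than $\kappa$. The native seminorm and the norm we use are

$$|f|_\varphi^2=\sum_{i,j}\lambda_i\lambda_j\varphi(\|x_i-x_j\|),\qquad\|f\|_\varphi=|f|_\varphi+\max_{\|x\|\le1}|f(x)|.$$

From now on $\varphi$ is fixed and admissible, and constants may depend on it.

### 5.2 Minimisation over a ball

**Lemma 5.1.** *Let $\|f\|_\varphi\le1$.*

*(i) For $0<s\le1$ and $d\ge1$ one can compute a polynomial $p_s$ in ridge form, of degree at most $d$, with $\|p_s\|_*=O(1)$ and $|f(su)-p_s(u)|=O(d^{-\nu/2})$ for $u\in\mathcal S$.*

*(ii) For $s,s'\in[0,1]$ and $u\in\mathcal S$, we have $|f(su)-f(s'u)|=O(|s-s'|^\nu)$.*

**Proof:** Define the sequences of tensors

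$$\Phi_t(x)=\Big(e^{-t\|x\|^2}\sqrt{(2t)^L/L!}\;x^{\otimes L}\Big)_{L\ge0},\qquad U_t=(U_{t,L})_{L\ge0}=\sum_j\lambda_j\Phi_t(x_j).$$

Then $\langle\Phi_t(x),\Phi_t(z)\rangle=e^{-t\|x-z\|^2}$. The side conditions remove the polynomials in (5.1), so $|f|_\varphi^2=\int\|U_t\|^2d\mu$.

(i) Expand $\psi$ about $\sigma_j=s^2+\|x_j\|^2$. For $L\ge2$ we have $(-1)^L\psi^{(L)}(\sigma)=\int t^Le^{-t\sigma}d\mu$, so by (5.2) the Taylor series converges absolutely to $\psi$ on $[0,2\sigma_j]$. Apart from the affine term of (1.1), this gives

$$f(su)=\sum_LT_L[u^L],\qquad T_L=\frac{(-2s)^L}{L!}\sum_j\lambda_j\psi^{(L)}(\sigma_j)\,x_j^{\otimes L}.$$

Let $X_t$ be Poisson with mean $2ts^2$. For $L\ge2$ we have $T_L=\int\Pr(X_t=L)^{1/2}\,U_{t,L}\,d\mu$. Moreover

$$\Pr(X_t>d)\le\min(1,4t^2/d^2)\le4d^{-\nu}\min(t^2,t^\nu).$$

By the Cauchy-Schwarz inequality,

$$\sum_{L>d}\|T_L\|\le|f|_\varphi\Big(\int\Pr(X_t>d)\,d\mu\Big)^{1/2}=O(d^{-\nu/2}).$$

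Let $p_s$ collect all terms of degree at most $d$. The case $d=1$ bounds the terms of degree at least two. The affine part of $p_s$ is therefore $O(1)$ on $\mathcal S$, and for an affine function $\|\cdot\|_*$ equals the maximum modulus on $\mathcal S$.

(ii) Let $s'\le s$ and $\theta=(s-s')/(1+s)$. The functional

$$\Lambda F=F(s'u)-(1-\theta)F(su)-\theta F(-u)$$

annihilates affine functions, so $\Lambda f=\int\langle U_t,\Lambda\Phi_t\rangle d\mu$. Along a line, $\Phi_t$ and its first two derivatives have norms $1$, $\sqrt{2t}$ and $\sqrt{12}\,t$. Hence

$$\|\Lambda\Phi_t\|^2=O\big(\min(1,\theta^2t,\theta^2t^2)\big)=O\big(\theta^{2\nu}\min(t^2,t^\nu)\big).$$

Thus $|f(su)-f(s'u)|\le|\Lambda f|+2\theta=O(\theta^\nu)$. □

**Theorem 5.2.** *Let $\varphi$ be fixed and admissible, $\|f\|_\varphi\le1$ and $0<\varepsilon<1/2$. A point minimising $f$ over the unit ball of $\mathbb R^n$ to within $\varepsilon$ can be computed deterministically in time $\mathrm{poly}\cdot\exp(\tilde O(1/\varepsilon))$.*

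**Proof:** Take $d=\lceil\varepsilon^{-2/\nu}\rceil$ and $h=1/\lceil\varepsilon^{-1/\nu}\rceil$. For each $s\in\{h,2h,\dots,1\}$ apply Theorem 3.4 to a constant multiple of $p_s$, obtaining $u_s$. By Lemma 5.1 the best of the points $su_s$ is optimal to within $O(\varepsilon)$. Since $\log d=O(\log(1/\varepsilon))$, rescaling $\varepsilon$ gives the result. □

For example, suppose $\kappa=0$, there is no affine term, the data values lie in $[-1,1]$, and the eigenvalues of the interpolation matrix are bounded below by a positive constant. Then $\|f\|_\varphi=O(\sqrt N)$. With $N=10n$ samples, as in the experiments of Fowkes et al. (2011), a fixed absolute tolerance on the ball costs $\mathrm{poly}\cdot\exp(\sqrt n\log^{O(1)}n)$.

### 5.3 Minimisation over a box

**Theorem 5.3.** *Under the assumptions of Theorem 5.2, let $\mathcal D$ be a product of intervals contained in the unit ball. A point minimising $f$ over $\mathcal D$ to within $\varepsilon$ can be computed deterministically in time $\mathrm{poly}\cdot\exp(\tilde O(1/\varepsilon^2))$.*

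**Proof:** Take $d$, $h$ and the radii $s$ as above. Fix $s$ and write $p_s=\sum_LT_L[u^L]$.

We first find an orthogonal projection $P$ with $|p_s(u)-p_s(Pu)|\le2\varepsilon$ on $\mathcal S$. Start from $P=0$ and apply Theorem 3.4 to $\pm(p_s-p_s\circ P)$. This either certifies the bound or finds $u$ at which the difference exceeds $\varepsilon$ in modulus. In the latter case adjoin $u$ to the range of $P$, obtaining $P'$. Let

$$\mathcal E(P)=\sum_{T_L\ne0}\|P^{\otimes L}T_L\|^2/\|T_L\|\le\|p_s\|_*.$$

By the Cauchy-Schwarz inequality and Pythagoras' theorem,

$$\varepsilon^2<|p_s(P'u)-p_s(Pu)|^2\le\|p_s\|_*\big(\mathcal E(P')-\mathcal E(P)\big).$$

The process therefore stops at rank $k=O(\varepsilon^{-2})$.

Next we list points of $\mathcal D$ whose images under $x\mapsto(Px,\|x\|^2)$ form a $\delta$-net of the image of $\mathcal D$, where $\delta=\varepsilon h^2/d$. That image is the Minkowski sum of the $n$ curves $\tau\mapsto(\tau Pe_i,\tau^2)$, where $e_i$ are the coordinate vectors. Let $b_i$ be the largest modulus of the $i$-th coordinate on $\mathcal D$. The $i$-th curve lies within $R_i=b_i\|Pe_i\|+b_i^2$ of the origin. Since $\sum b_i^2\le1$, we have $\sum R_i\le\sqrt k+1$.

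Arrange the coordinates in a binary tree with $H=\lceil\log_2n\rceil+1$ levels, and put $\delta'=\delta/(H(\sqrt k+1))$. At leaf $i$, take a $\delta'R_i$-net of the curve with $O(1/\delta')$ points. At a node with coordinate set $I$, form all sums of a point from each child. Keep one sum, with its preimage, in each cell of a cubic grid whose cells have diameter $\delta'\sum_{i\in I}R_i$. Each level adds an error of at most $\delta/H$. Each list has size $((k+1)H/\delta)^{O(k+1)}$, which is $\mathrm{poly}\cdot\exp(\tilde O(\varepsilon^{-2}))$ because $H^j\le e^Hj^j$.

Return the best listed point over all $s$. To check it, let $x^*$ be a minimiser and choose $s$ within $h$ of $\|x^*\|$. Let $x$ be a listed point whose image is within $\delta$ of that of $x^*$. If $\|x^*\|<h$, then $\|x\|\le2h$ and both values are $f(0)+O(\varepsilon)$. Otherwise $\|x\|$ is within $2h$ of $s$ and

$$\Big\|\frac{Px}{\|x\|}-\frac{Px^*}{\|x^*\|}\Big\|=O(\delta/h^2)=O(\varepsilon/d).$$

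Lemma 5.1 and the choice of $P$ then give $f(x)=f(x^*)+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

## 6 Hard Examples

We first show that every admissible basis function can reproduce multilinear forms with bounded norm.

**Lemma 6.1.** *Let $n$ be a perfect square. Let $Q$ be a multilinear form of degree $L\in\{2,3\}$ on $\mathbb R^n$ whose coefficient vector has norm at most one. In polynomial time one can construct an RBF $f$, with centres in $\{\pm n^{-1/2}\}^n$, such that $\|f\|_\varphi=O(1)$ and*

$$f(x)=(-2)^L\psi^{(L)}(1+\|x\|^2)\,Q(x)+O(1/n),\qquad\|x\|\le1.$$

**Proof:** Let $g$ range over a 12-wise independent multiset in $\{\pm1\}^n$ of polynomial size, and set

$$f(x)=n^{L/2}\operatorname{av}\,Q(g)\,\varphi(\|x-g/\sqrt n\|).$$

The side conditions hold because $L\ge2$. Put $b=1+\|x\|^2$ and $z=g^Tx/\sqrt n$. For fixed $J$,

$$\psi(b-2z)=\sum_{j<J}\frac{\psi^{(j)}(b)}{j!}(-2z)^j+O(|z|^J)\tag{6.1}$$

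uniformly, since $\psi$ is smooth on $[1/2,3]$ and bounded on $[0,4]$.

Take $J=L+2$. After multiplying by $Q(g)$ and averaging, only the term $j=L$ survives, and it gives the stated main term. The remainder is $O(n^{L/2}(\operatorname{av}z^{2J})^{1/2})=O(1/n)$. In particular $f=O(1)$ on the ball.

For the seminorm, let $g'$ be an independent copy of $g$ and put $z=g^Tg'/n$. Then

$$|f|_\varphi^2=n^L\operatorname{av}\,Q(g)Q(g')\,\psi(2-2z).$$

Use (6.1) with $J=2L$. The remainder is $O(1)$ by the Cauchy-Schwarz inequality. For $j<J$, the average of $Q(g)Q(g')(g^Tg')^j$ lies between zero and the number of index sequences of length $j$ in which exactly $L$ prescribed indices occur an odd number of times. This number is zero for $j<L$ and $O(n^{(j-L)/2})$ otherwise. Every term is therefore $O(1)$. □

ETH asserts that 3-SAT on $v$ variables needs time $2^{\Omega(v)}$. We use the following standard consequence of the sparsification lemma (Impagliazzo, Paturi, and Zane, 2001), the quasilinear PCP theorem (Dinur, 2007) and the reductions of Papadimitriou and Yannakakis (1991). There are constants $\Delta,\gamma>0$ such that, under ETH, the maximum cut of a $k$-vertex graph of degree at most $\Delta$ cannot be approximated within $\gamma k$ in time $\exp(O(k^a))$ for any $a<1$.

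**Theorem 6.2.** *Assume ETH and let $\varphi$ be admissible. For no $a<2$ can the problem of Theorem 5.3 be solved in time $\mathrm{poly}\cdot\exp(O(\varepsilon^{-a}))$. This holds even when $\mathcal D=[-n^{-1/2},n^{-1/2}]^n$ and all centres lie in $\mathcal D$.*

**Proof:** Given such a graph with edge set $E$, choose a square $n\in[Ak,4Ak]$ for a large constant $A$. Let $B=\lceil\sqrt{\Delta k}\rceil$ and apply Lemma 6.1 to $Q(z)=B^{-1}\sum_{ij\in E}z_iz_j$. By multilinearity,

$$\min_{\mathcal D}Q=-\frac Z{nB},\qquad Z=2\,\mathrm{maxcut}-|E|\in[0,\Delta k].$$

This minimum is attained at a point with $\|z\|^2=k/n$. Since $\psi''$ is positive, decreasing and smooth on $[1,2]$,

$$\min_{\mathcal D}f=-\frac{4\psi''(1)}{nB}\big(Z+O(k/A)\big)+O(1/n).$$

Minimising a constant multiple of $f$ to within $\varepsilon$ thus determines $Z$ to within $O(k/A+\sqrt k+\varepsilon Ak^{3/2})$. Take $\varepsilon=1/(A^2B)$. For large $A$ and $k$ the error is below $\gamma k$, and the time is $\mathrm{poly}\cdot\exp(O(k^{a/2}))$. This contradicts ETH. □

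For balls, consider the *spiked tensor problem*. One observes $Y_{ijl}=A\sqrt n\,v_iv_jv_l+Z_{ijl}$ for $i<j<l$, where the $Z_{ijl}$ are independent standard Gaussians. The task is to decide whether $v=0$ or $v$ is uniform in $\{\pm n^{-1/2}\}^n$. For every constant $A$, the low-degree method predicts that this needs time $\exp(n^{1-o(1)})$ (Kunisky, Wein, and Bandeira, 2019). That prediction is unproved.

**Theorem 6.3.** *Let $\varphi$ be admissible. Unless P = NP, the problem of Theorem 5.2 has no algorithm polynomial in the input size and $1/\varepsilon$. An algorithm with time $\mathrm{poly}\cdot\exp(O(\varepsilon^{-a}))$, where $0<a<1$, would solve the spiked tensor problem for a large constant $A$ in time $\exp(O(n^a))$, with error probability tending to zero.*

**Proof:** For $L=3$, Lemma 6.1 gives

$$\min_{\|x\|\le1}f=c_\varphi\min_{\mathcal S}Q+O(1/n),\qquad c_\varphi=\max_{0\le s\le1}8s^3|\psi'''(1+s^2)|>0.$$

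For a graph with clique number $\omega$, the form $\sum_{ij\in E}z_iz_jz_{ij}$ has minimum $-\sqrt{\frac2{27}(1-1/\omega)}$ on the sphere (Nesterov, 2003). Normalise it and add polynomially many unused variables, so that the $O(1/n)$ term is negligible. Inverse polynomial accuracy then determines $\omega$, which proves the first claim.

For the second, pad $n$ to a square and let $Q(z)=n^{-3/2}\sum Y_{ijl}z_iz_jz_l$. With probability tending to one its coefficient vector has norm at most one. If $v=0$, the standard net bound for Gaussian tensors gives $\min_{\mathcal S}Q\ge-O(1/n)$ with probability tending to one. If $v\neq0$, then likewise $Q(-v)\le-A/(7n)$. For large $A$, accuracy $\varepsilon=1/n$ separates the two cases. □

## 7 Conclusions

For admissible basis functions, the exponential cost of global minimisation over balls and boxes can be charged to the ratio $\|f\|_\varphi/\varepsilon$ instead of the dimension. Under ETH the best power of this ratio in the exponent is exactly two for boxes. For balls it is at most one, even for splines of low smoothness. This gives a complexity-theoretic reason to work with balls and nonconvex quadratic models.

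The logarithmic factors are large, and we make no claim of practical efficiency. It remains open whether the exponent one is optimal under ETH alone, and whether it extends to ellipsoids.
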